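# On the Exact Exponent of Convergence and the Slow Modes of the Andersen Thermostat

Claude

*Autonomous unpublished manuscript*

#### Abstract

For an ideal gas of $N$ particles and a moderate collision frequency $\nu$, Li (J. Stat. Phys., 2007) proved that the Andersen dynamics approaches equilibrium with exponent $\nu/N$. We ask what remains of this exponent when a smooth potential on the torus is switched on. The singular part of the transition probability always decays at least this fast. However, for all $N$, all $\nu$ and in every dimension, the exponent $\gamma$ of worst-case convergence in total variation satisfies

$$
\gamma\le \frac{\nu}{N}\cdot\frac{C_V^0}{C_V},
$$

where $C_V$ is the heat capacity of the system and $C_V^0$ that of the ideal gas. Hence only the ideal gas can attain $\nu/N$. We find the limit of $N\gamma/\nu$ as $\nu\to0$, and show by one-dimensional examples that the bound is sharp. For one particle and $\nu<2\sqrt{2\pi}$, a nonconstant potential of small amplitude $\epsilon$ lowers $\gamma$ by an amount of exact order $\sqrt\epsilon$. For one particle in a Morse potential on the circle, there are infinitely many real relaxation rates below $\nu$, and they obey a Weyl law whose constant is given by the periods of the trapped orbits.

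## 1 Introduction

The Andersen thermostat [1] samples the canonical ensemble by interrupting Newton's equations with random collisions. Consider $N$ particles of unit mass on the $d$-dimensional unit torus, at unit temperature, with Hamiltonian $H=\Phi(q)+|v|^2/2$. The potential $\Phi$ is always assumed infinitely differentiable. At the times of a Poisson process of intensity $\nu$, a uniformly chosen particle receives a new Maxwellian velocity. The Gibbs measure $\mu=\mathcal Z^{-1}e^{-H}dq\,dv$ is invariant. If $P_x^t$ denotes the law at time $t$ of the process started at $x$, the exponent of convergence is

$$
\gamma:=-\lim_{t\to\infty}\frac1t\log\sup_x\|P^t_x-\mu\|_{TV}. \tag{1.1}
$$

E and Li [6] proved that $\gamma>0$. Li [16] showed that $\gamma\ge\text{const}\cdot\nu$ for one particle on the circle and small $\nu$. In the free streaming case $\Phi=\text{const}$, with $\nu<2\sqrt{2\pi}$, he obtained the exponent $\nu/N$, the rate at which a given particle is hit. It is natural to ask whether this exponent is stable. Does a weakly interacting system, or any interacting system at all, forget its initial state as fast as its particles are hit?

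Most of the literature bounds rates of convergence from below. This is done by hypocoercivity in [12, 18] for $N=1$, where the dynamics is also known as the linear relaxation Boltzmann equation or randomized Hamiltonian Monte Carlo, and by couplings in [3]. For $N=1$, the small eigenvalues are known precisely in the low temperature limit [19, 21], and related models without a potential have an explicit spectrum [14]. In the other direction, Evans and Moyano [9] bound the exponent by the probability of having no collision, which here gives $\gamma\le\nu/N$. Eberle and Lörler [8] use the energy as a test function for the singular value gap of Langevin dynamics. That gap bounds a non-asymptotic relaxation time but does not in general control the spectral gap [7, Sect. 3].

We shall show that the answer to the question is negative. Let $C_V=\operatorname{Var}_\mu H=dN/2+\operatorname{Var}_\mu\Phi$ be the heat capacity, and let $C_V^0=dN/2$. Then for all $d$, $N$, $\Phi$, $\nu$ and $t$,

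$$
\sup_x\|P_x^t-\mu\|_{TV}\ge\frac12\exp\left(-\frac{C_V^0}{C_V}\cdot\frac{\nu t}{N}\right). \tag{1.2}
$$

This is a non-reversible counterpart of the specific heat bound of X.-J. Li and Sokal [17] for the Swendsen–Wang algorithm. The loss does not come from a lack of smoothing, since the singular part of $P_x^t$ decays with exponent at least $\nu/N$ for every potential. It comes from real eigenvalues, which conserved quantities create at every collision frequency.

We then measure the loss in three regimes. For all $d$, $N$ and $\Phi$, the ratio $N\gamma/\nu$ converges as $\nu\to0$ to a positive constant determined by the eigenfunctions of the Hamiltonian flow. For one particle in any dimension, with $\Phi=\epsilon V$, $V$ nonconstant and $\nu<2\sqrt{2\pi}$, we prove

$$
\nu-\gamma\asymp\sqrt\epsilon\qquad(\epsilon\to0).
$$

For one particle in a Morse potential on the circle and any $\nu$, the real relaxation rates below $\nu$ form a sequence

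$$
\zeta_j=\nu\left(1-\frac{\Lambda+o(1)}{j}\right),\qquad \Lambda=\sqrt{\frac2\pi}\int_0^1\frac{dq}{T(q,0)},
$$

where $T(q,0)$ is the period of the particle released at rest from $q$.

Section 2 contains definitions and two elementary estimates. In Sect. 3 we bound the singular part and reduce the computation of $\gamma$ to an eigenvalue problem. The bound (1.2) is proved in Sect. 4. Sections 5, 6 and 7 treat the low collision frequency limit, weak potentials and the Weyl law, and Sect. 8 collects some remarks.

## 2 The Andersen Dynamics and Its Slow Modes

Put $n=dN$, $\mathbb D=\mathbb R^n/\mathbb Z^n$, $\Gamma=\mathbb D\times\mathbb R^n$ and

$$
\lambda:=\nu/N,\qquad \lambda_c:=2\sqrt{2\pi}.
$$

Let $G$ be the standard Gaussian density on $\mathbb R^n$.

**Definition 2.1** (Andersen Process) Let $\tau_1<\tau_2<\cdots$ be a Poisson process of intensity $\nu$, let $Y_k$ be uniform on $\{1,\dots,N\}$, and let $Z_k$ be standard Gaussian in $\mathbb R^d$, all independent. The process $X_t\in\Gamma$ solves $\dot q=v$, $\dot v=-\nabla\Phi(q)$ between the times $\tau_k$. At time $\tau_k$ the velocity of particle $Y_k$ is replaced by $Z_k$.

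Unmarked norms and scalar products refer to complex $L^2(\mu)$, and $L_0^2$ is the subspace of functions of mean zero. The Hamiltonian flow has the skew-adjoint generator $\mathcal L=v\cdot\nabla_q-\nabla\Phi\cdot\nabla_v$. Let $\mathcal A_i$ be the Gaussian average over $v_i$, and set

$$
S:=\sum_{i=1}^N(1-\mathcal A_i),\qquad \Pi:=\mathcal A_1\cdots\mathcal A_N,\qquad (\mathcal Ju)(q,v):=u(q,-v).
$$

The transition semigroup $P^t$ on $L^2(\mu)$ is generated by $\mathcal G=\mathcal L-\lambda S$. The $\mathcal A_i$ are commuting orthogonal projections, and we have

$$
S+\Pi\ge1,\qquad \mathcal J\mathcal L\mathcal J=-\mathcal L,\qquad \mathcal JS=S\mathcal J,\qquad \Pi\mathcal J=\mathcal J\Pi=\Pi. \tag{2.1}
$$

**Definition 2.2** (Slow Mode) A number $\zeta\in\mathbb C$ is a *relaxation rate* if $\mathcal Gu=-\zeta u$ for some nonzero $u\in L_0^2$, called a *mode*. Its multiplicity is the dimension of the eigenspace. The rate and the mode are *slow* if $\operatorname{Re}\zeta<\lambda$.

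Pairing the eigenvalue equation with $u$ gives

$$
\operatorname{Re}\zeta\,\|u\|^2=\lambda\langle u,Su\rangle. \tag{2.2}
$$

As in [16], $\|\cdot\|_{TV}$ is the supremum over Borel sets. Let $D(t)=\sup_x\|P_x^t-\mu\|_{TV}$. Then $2D(t)$ is the norm of $P^t-\mu$ on the space $\mathcal B$ of bounded Borel functions. It is submultiplicative, so the limit (1.1) exists and

$$
D(t)\ge\tfrac12e^{-\gamma t}\qquad\forall t\ge0. \tag{2.3}
$$

**Lemma 2.3** We have $\gamma\le\lambda$, and $-\mathcal G$ has no spectrum on $L_0^2$ in the half plane $\operatorname{Re}\zeta<\gamma$.

*Proof* With probability $e^{-\lambda t}$ the first particle is not hit before time $t$, and its velocity then changes by at most $t\|\nabla\Phi\|_\infty$. Letting its initial speed tend to infinity, we get $D(t)\ge e^{-\lambda t}$.

Both $P^t-\mu$ and its adjoint $\mathcal J(P^t-\mu)\mathcal J$ have norm at most $2D(t)$ on $L^\infty(\mu)$. By duality and the Riesz–Thorin theorem, the norm of $P^t$ on $L_0^2$ is at most $2D(t)$. So the Laplace integral for the resolvent converges when $\operatorname{Re}\zeta<\gamma$. ∎

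The next lemma is the averaging lemma of [4, 11]. We give the proof because we need its dependence on the size of the force. Hats denote Fourier coefficients in $q$.

**Lemma 2.4** (Velocity Averaging) Let $0<\epsilon\le1$ and $\|\nabla\Phi\|_\infty\le F\epsilon$. Suppose $u\in\operatorname{Dom}\mathcal L$ and $(z-\mathcal L)u=h$ with $\operatorname{Re}z\ge0$. Put $m_k(v)=(\sqrt{\epsilon|k|}+z-2\pi ik\cdot v)^{-1}$. Then, with $C=C(n,F)$,

$$
\sum_{0\ne k\in\mathbb Z^n}|k|^{1/2}\left|\widehat{(\Pi u)}_k-\int m_k\hat h_kG\,dv\right|^2\le C\sqrt\epsilon\,\|u\|^2. \tag{2.4}
$$

In particular, with a constant independent of $z$,

$$
\|\Pi u\|_{H^{1/4}(\mathbb D)}\le C(\|u\|+\|h\|). \tag{2.5}
$$

*Proof* The norms of $L^2(\mu)$ and $L^2(G\,dq\,dv)$ are equivalent, with constants depending on $n$ and $F$. Let $a=\sqrt{\epsilon|k|}$ and $w=u\nabla\Phi$. In the sense of distributions,

$$
m_k^{-1}\hat u_k=\hat h_k+a\hat u_k-\nabla_v\cdot\hat w_k .
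$$

Testing against $m_kG$, we find

$$
\widehat{(\Pi u)}_k-\int m_k\hat h_kG=\int\big(am_k\hat u_k+\hat w_k\cdot(\nabla m_k-vm_k)\big)G .
$$

Integration in the direction of $k$ gives

$$
\int(1+|v|^2)|m_k|^2G\le\frac{C}{|k|a},\qquad \int|\nabla m_k|^2G\le\frac{C|k|}{a^3}.
$$

The difference above is therefore at most

$$
C(\epsilon/|k|)^{1/4}\big(\|\hat u_k\|_{L^2(G)}+\epsilon^{-1}\|\hat w_k\|_{L^2(G)}\big),
$$

and Parseval's identity yields (2.4). For (2.5), take $\epsilon=1$ and use $\|m_k\|_{L^2(G)}\le C|k|^{-3/4}$. ∎

## 3 Decay of the Singular Part and Reduction to an Eigenvalue Problem

For one particle on the circle, the singular part of $P_x^t$ was bounded by $4e^{-\text{const}\cdot\nu t}$ in [16, Theorem 4.8], with a constant that may depend on $\Phi$. The following bound does not involve the potential.

**Theorem 3.1** (Decay of the Singular Part) For all $d$, $N$, $\Phi$, $\nu$ and $x$, the part of $P_x^t$ which is singular with respect to Lebesgue measure has mass at most

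$$
r(t):=e^{-\lambda t}\sum_{j=0}^{2n-1}\frac{(\lambda t)^j}{j!}.
$$

The exponent is optimal, since in the ideal gas a particle that has not been hit has a deterministic state. As usual for piecewise deterministic processes [2], we obtain absolute continuity from a submersion. The additional observation is that, until the rank is full, at almost every instant there is at least one particle whose collision would raise it.

*Proof* Fix the times $\tau_k$ and the labels $Y_k$. Let $W_t\subset\mathbb R^{2n}$ be the range of the derivative of $X_t$ with respect to the velocities $Z_k$ drawn up to time $t$. Between collisions, $W_t$ is carried by the linearized flow. A collision of particle $i$ replaces $W$ by $W+E_i$, where $E_i$ is the subspace of variations of $v_i$.

Suppose that $W_t\ne\mathbb R^{2n}$ at the start of a flight, and continue this flight for all time. Choose a nonzero covector $(\xi,\eta)$ annihilating $W_t$, where $\eta$ is dual to $v$, and transport it by the adjoint equations

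$$
\dot\xi=\Phi''(q(t))\eta,\qquad\dot\eta=-\xi .
$$

It remains nonzero and keeps annihilating $W_t$. If $W_t$ contains every $E_i$, then $\eta(t)=0$, and so $\dot\eta(t)\ne0$. Such times are therefore isolated, and almost surely the next collision avoids them.

Let $i_k$ be the least $i$ with $E_i\not\subset W_{\tau_k-}$, and put $i_k=1$ if there is none. Mark the $k$-th collision if $Y_k=i_k$. Given all collision times and all earlier labels and velocities, this has probability $1/N$. Hence the marked collisions form a Poisson process of intensity $\lambda$. Almost surely each of them raises $\dim W$ as long as $\dim W<2n$, so that

$$
\mathbf P_x(W_t\ne\mathbb R^{2n})\le r(t). \tag{3.1}
$$

On the complementary event the map from the $Z_k$ to $X_t$ is a submersion, and preimages of null sets under a submersion are null. ∎

**Theorem 3.2** (The Exponent Is Given by the Slowest Mode) If there is no slow mode, then $\gamma=\lambda$. Otherwise $\gamma$ is the minimum of the real parts of the slow rates, and this minimum is attained.

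*Proof* By Lemma 2.3, it suffices to show that $\gamma<\lambda$ implies the existence of a rate with real part $\gamma$.

We first claim that for compact $\Omega\subset\Gamma$, the operator $1_\Omega P^s$ on $\mathcal B$ is within distance $2r(s)$ of an operator of finite rank. Fix $y\in\Gamma$ and let $Q_y=\mathbf P_y(X_s\in\cdot\,,\,W_s=\mathbb R^{2n})$. With times and labels fixed, write $X_s=F_x(Z)$ for the process started at $x$, and let $O$ be the open set on which $F_y$ is a submersion.

As $x\to y$, the image under $F_x$ of the Gaussian measure restricted to $O$ converges in total variation to its image under $F_y$. Indeed, by exhaustion and a partition of unity it is enough to consider a continuous density supported in a small ball. On that ball $F_x$, completed by a fixed set of coordinates of $Z$, is a diffeomorphism for all $x$ near $y$, and the change of variables formula gives the convergence. Averaging over times and labels and using (3.1), we get

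$$
\limsup_{x\to y}|P_x^s-Q_y|(\Gamma)\le r(s).
$$

A finite covering of $\Omega$ proves the claim.

Let $\sigma$ be the first integer time by which every particle has been hit, so that $\mathbf P(\sigma>j)\le Ne^{-\lambda j}$. Put $U_jf(x)=\mathbf E_x[f(X_j);\sigma=j]$. By the Markov property,

$$
\Big\|P^m-\sum_{j=1}^mU_jP^{m-j}\Big\|_{\mathcal B}\le Ne^{-\lambda m},\qquad\|U_j\|_{\mathcal B}\le Ne^{-\lambda(j-1)} .
$$

On $\{\sigma=j\}$, every speed at time $j$ is at most $\max_{\tau_k\le j}|Z_k|+j\|\nabla\Phi\|_\infty$, whatever the initial state. Hence $\|U_j1_{\Gamma\setminus\Omega}\|_{\mathcal B}\to0$ as $\Omega$ exhausts $\Gamma$. By the claim, the distance of $P^m$ from the compact operators is at most $Cm^{2n}e^{-\lambda m}$.

Thus $P^1-\mu$ has essential spectral radius at most $e^{-\lambda}$, and outside this radius its spectrum consists of isolated eigenvalues of finite multiplicity [20]. Its spectral radius is $e^{-\gamma}$. So if $\gamma<\lambda$, there is a finite-dimensional eigenspace $\mathcal E\subset\mathcal B$ whose eigenvalue has modulus $e^{-\gamma}$. Its elements have mean zero.

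If $u\in\mathcal E$ vanishes almost everywhere, Theorem 3.1 gives

$$
e^{-\gamma m}\sup|u|=\sup|P^mu|\le r(m)\sup|u|
$$

for all $m$, so that $u=0$. Therefore $\mathcal E$ embeds in $L_0^2$ as a finite-dimensional subspace invariant under the semigroup. It contains an eigenvector of $\mathcal G$, whose rate has real part $\gamma$. ∎

## 4 Proof of the Heat Capacity Bound: General Case

**Theorem 4.1** (Main Theorem) For all $d$, $N$, $\Phi$ and $\nu>0$,

$$
\gamma\le\frac\nu N\cdot\frac{C_V^0}{C_V}, \tag{4.1}
$$

and (1.2) holds for all $t\ge0$. If $\Phi$ is not constant, there is a real relaxation rate not exceeding the right hand side of (4.1). Moreover, $\gamma=\nu/N$ if and only if $\Phi$ is constant and $\nu/N\le2\sqrt{2\pi}$.

Let us describe the idea first. For a reversible process, (4.1) would follow by inserting the energy into the Rayleigh quotient. This is not legitimate here: every function of $q$ has Rayleigh quotient zero, although $\gamma>0$. We therefore eliminate the velocities, as Lehner and Wing did in neutron transport [15]. The reduced operator is self-adjoint because of time reversal, a symmetry also used to obtain real eigenvalues in [13]. A variational principle then applies, in which a test function is penalized for not being conserved.

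For $\operatorname{Re}\zeta<\lambda$, put $M_\zeta=\lambda(S+\Pi)-\zeta$. By (2.1), $M_\zeta-\mathcal L$ has an inverse of norm at most $(\lambda-\operatorname{Re}\zeta)^{-1}$. On the space $\Pi L_0^2$ of functions of $q$ with mean zero, define

$$
K(\zeta):=\lambda\Pi(M_\zeta-\mathcal L)^{-1}.
$$

**Lemma 4.2** (Reduction to Configuration Space) The operator $K(\zeta)$ is compact and analytic in $\zeta$, and it is self-adjoint and nonnegative for real $\zeta$. The projection $\Pi$ maps $\ker(\mathcal G+\zeta)\cap L_0^2$ bijectively onto $\ker(K(\zeta)-1)$. The slow rates have finite multiplicity and do not accumulate in $\operatorname{Re}\zeta<\lambda$.

*Proof* Analyticity is clear, and compactness follows from (2.5). For real $\zeta$, the adjoint of $(M_\zeta-\mathcal L)^{-1}$ is its conjugate by $\mathcal J$, so $K(\zeta)$ is self-adjoint by (2.1). With $w=(M_\zeta-\mathcal L)^{-1}f$ we have

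$$
\langle f,K(\zeta)f\rangle=\lambda\operatorname{Re}\langle(M_\zeta-\mathcal L)w,w\rangle=\lambda\langle w,M_\zeta w\rangle\ge0. \tag{4.2}
$$

The equation $\mathcal Gu=-\zeta u$ is equivalent to $u=\lambda(M_\zeta-\mathcal L)^{-1}\Pi u$, which gives the bijection. Finally, $\|K(\zeta)\|<1$ for $\zeta<0$, so the analytic Fredholm theorem gives the last assertion. ∎

**Lemma 4.3** (Almost Conserved Quantities Produce Slow Modes) Let $0\le\zeta<\lambda$. Suppose that

$$
\lambda\langle u,Su\rangle+\frac{\|\mathcal Lu\|^2}{\lambda-\zeta}\le\zeta\|u\|^2 \tag{4.3}
$$

for all $u$ in a $j$-dimensional subspace of $L_0^2\cap\operatorname{Dom}\mathcal L$. Then there are at least $j$ real relaxation rates in $[0,\zeta]$, counted with multiplicity.

*Proof* Let $u\ne0$ lie in the subspace and put $f=\Pi u$. By (2.1) and (4.3), $f\ne0$. Write $M=M_\zeta\ge\lambda-\zeta$ and $w=(M-\mathcal L)^{-1}f$. Since $\operatorname{Re}\langle u,\mathcal Lu\rangle=0$, assumption (4.3) gives

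$$
\|M^{-1/2}(M+\mathcal L)u\|^2=\langle u,Mu\rangle+\langle\mathcal Lu,M^{-1}\mathcal Lu\rangle\le\lambda\|f\|^2 .
$$

Now $\|f\|^2=\langle f,u\rangle=\langle w,(M+\mathcal L)u\rangle$. By the Cauchy–Schwarz inequality and (4.2),

$$
\|f\|^4\le\langle w,Mw\rangle\,\lambda\|f\|^2=\langle f,K(\zeta)f\rangle\|f\|^2 .
$$

Thus $\langle f,K(\zeta)f\rangle\ge\|f\|^2$ on a $j$-dimensional space, and the $j$ largest eigenvalues of $K(\zeta)$ are at least 1. They depend continuously on the real parameter and are less than 1 when it is negative. Each of them therefore equals 1 somewhere in $[0,\zeta]$, and Lemma 4.2 applies. ∎

*Proof of Theorem 4.1* Take $u=H-\mu(H)$. Then $\mathcal Lu=0$ and $\|u\|^2=C_V$. The function $(1-\mathcal A_i)u=(|v_i|^2-d)/2$ has squared norm $d/2$, so $\langle u,Su\rangle=C_V^0$. If $\Phi$ is not constant, then $\zeta=\lambda C_V^0/C_V$ is less than $\lambda$, and Lemma 4.3 gives a real rate in $[0,\zeta]$. Lemma 2.3 now yields (4.1), for constant potentials as well, and (2.3) yields (1.2).

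It remains to decide when $\gamma=\lambda$ for constant $\Phi$. The particles are then independent, each with collision frequency $\lambda$. The distance $D(t)$ lies between the one-particle distance and $N$ times that distance, so we may take $N=1$. In this case $M_\zeta=\lambda-\zeta$, and $K(\zeta)$ is diagonal in the Fourier basis with entries

$$
\lambda\int_0^\infty e^{-(\lambda-\zeta)t-2\pi^2|k|^2t^2}\,dt,\qquad k\ne0 .
$$

Note that $\int_0^\infty e^{-2\pi^2t^2}dt=1/\lambda_c$. If $\lambda\le\lambda_c$, all entries have modulus less than 1. If $\lambda>\lambda_c$, the entries with $|k|=1$ equal 1 for some real $\zeta<\lambda$. Theorem 3.2 completes the proof. ∎

**Corollary 4.4** If $N=1$ and $\Phi$ is not constant, then for every $d$ and $\nu$ there are infinitely many real slow rates.

*Proof* The functions $1,e^{-\Phi},\dots,e^{-j\Phi}$ are linearly independent. So $\Pi$ is injective on the $j$-dimensional span of the conserved quantities $e^{-lH}-\mu(e^{-lH})$, $1\le l\le j$. Since $S=1-\Pi$, inequality (4.3) holds on this span for some $\zeta<\nu$. ∎

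## 5 The Low Collision Frequency Limit

For $\omega\in\mathbb R$, let $\mathcal K_\omega=\ker(\mathcal L-i\omega)\cap L_0^2$, and define

$$
\kappa:=\inf\{\langle u,Su\rangle:\ \omega\in\mathbb R,\ u\in\mathcal K_\omega,\ \|u\|=1\}.
$$

The energy shows that $\kappa\le C_V^0/C_V\le1$.

**Theorem 5.1** For all $d$, $N$ and $\Phi$, we have $\kappa>0$ and

$$
\lim_{\nu\to0}\frac{N\gamma}{\nu}=\kappa .
$$

No assumption on the ergodic properties of the flow is needed. The formula is modeled on the theorem of Franke, Hwang, Pai and Sheu [10] for elliptic diffusions with a large drift. Here $S$ is bounded and has an infinite-dimensional kernel, so compactness has to come from the transport.

**Lemma 5.2** (Compactness) Let $u_j\in L_0^2\cap\operatorname{Dom}\mathcal L$ be unit vectors such that $(\mathcal L-i\omega_j)u_j\to0$, with $\omega_j$ real, and $\langle u_j,Su_j\rangle\to g<1$. Then, along a subsequence, $\omega_j\to\omega$ and $u_j$ converges weakly to a nonzero $u\in\mathcal K_\omega$ with $\langle u,Su\rangle\le g\|u\|^2$.

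*Proof* Pass to a weak limit $u$. By (2.5), $\Pi u_j\to\Pi u$ strongly, and (2.1) gives $\|\Pi u\|^2\ge1-g>0$. Choose a smooth $\phi(q)$ with $\langle u,\phi\rangle\ne0$. Then

$$
|\omega_j||\langle u_j,\phi\rangle|\le\|\mathcal L\phi\|+o(1),
$$

so the $\omega_j$ are bounded and we may assume that they converge. As $\mathcal L$ is closed, $u\in\mathcal K_\omega$. Finally $S+\Pi-g\ge0$, and weak lower semicontinuity gives $\langle u,(S+\Pi-g)u\rangle\le\|\Pi u\|^2$. ∎

*Proof of Theorem 5.1* If $\kappa<1$, Lemma 5.2 shows that the infimum is attained, say at $\phi\in\mathcal K_\omega$. If $\kappa$ were zero, $\phi$ would depend on $q$ only and satisfy $v\cdot\nabla\phi=i\omega\phi$. It would then be constant, which is impossible for a unit vector in $L_0^2$. Hence $\kappa>0$.

Suppose that $\gamma/\lambda\to g<\kappa$ along a sequence $\lambda\to0$. Theorem 3.2 provides unit modes with $\operatorname{Re}\zeta=\gamma$. They satisfy $\|(\mathcal L+i\operatorname{Im}\zeta)u\|=O(\lambda)$, and $\langle u,Su\rangle\to g$ by (2.2). Lemma 5.2 then contradicts the definition of $\kappa$. Therefore $\liminf\gamma/\lambda\ge\kappa$.

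For the opposite inequality we may assume $\kappa<1$. Suppose that $\gamma/\lambda\ge g$ along a sequence $\lambda\to0$, where $\kappa<g<1$. By Lemma 2.3, the operators

$$
\mathcal T_\lambda:=S-\lambda^{-1}(\mathcal L-i\omega)
$$

on $L_0^2$ have no spectrum in $\operatorname{Re}s<g$. Let $\mathcal P$ be the orthogonal projection onto $\mathcal K_\omega$, and let $S_\omega=\mathcal PS|_{\mathcal K_\omega}$. Then $\mathcal P\mathcal T_\lambda=\mathcal PS$ and $S_\omega\phi=\kappa\phi$. By (2.5), $\Pi$ is compact on $\mathcal K_\omega$, so by (2.1) the spectrum of $S_\omega$ below 1 is discrete. Choose a circle centered at $\kappa$, contained in $\operatorname{Re}s<g$ and disjoint from this spectrum.

The resolvents $(\mathcal T_\lambda-s)^{-1}$ stay uniformly bounded on the circle as $\lambda\to0$ along our sequence. Otherwise there are unit vectors with $(\mathcal T_{\lambda_j}-s_j)u_j\to0$, where $s_j\to s$ on the circle. Then $(\mathcal L-i\omega)u_j\to0$ and $\langle u_j,Su_j\rangle\to\operatorname{Re}s<1$. Lemma 5.2 gives a nonzero weak limit $u\in\mathcal K_\omega$, and applying $\mathcal P$ we find $S_\omega u=su$, contrary to the choice of the circle.

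By Cauchy's formula, the vectors $(\mathcal T_\lambda-\kappa)^{-1}\phi$ are then bounded. Any weak limit $w$ lies in $\mathcal K_\omega$ and solves $(S_\omega-\kappa)w=\phi$. Pairing with $\phi$ gives $\phi=0$, a contradiction. ∎

**Proposition 5.3** (Sharpness of the Heat Capacity Bound) Let $d=N=1$. Suppose that $V$ has exactly two critical points, equals $q^2/2$ near its minimum $q=0$, and is a nondegenerate quadratic near its maximum. For $\Phi=\beta V$, both $\kappa$ and $C_V^0/C_V$ tend to $1/2$ as $\beta\to\infty$.

*Proof* Laplace's method gives $\operatorname{Var}_\mu\Phi\to1/2$. Since $S=1-\Pi$, it remains to prove that $\|\Pi u\|^2\le1/2+o(1)$, uniformly over $\omega$ and unit vectors $u\in\mathcal K_\omega$. If $\omega\ne0$, then $\mathcal Ju\in\mathcal K_{-\omega}$ is orthogonal to $u$, and the bound follows from $\Pi u=\Pi(u+\mathcal Ju)/2$.

Let $\omega=0$ and fix large numbers $A$ and $R$. Write $u=u_1+u_2+u_3$, where $u_1$ is supported in $\{H\le R\}$, $u_2$ in $\{|H-\max\Phi|\le1/R\}$, and $u_3$ in the remaining set.

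For large $\beta$, $u_1$ is a radial function of $(\sqrt\beta q,v)$. On its support, $\mu$ is the standard Gaussian measure in these variables, multiplied by a constant tending to 1. Under the Gaussian measure, the two centered conditional expectations of $u_1$ are orthogonal and have the same norm. Bessel's inequality and $\mu(u)=0$ give

$$
\|\Pi u_1\|^2\le\tfrac12+|\mu(u_1)|^2\le\tfrac12+\mu(H>R)=\tfrac12+e^{-R}+o(1).
$$

The Cauchy–Schwarz inequality in $v$ gives $\|\Pi u_2\|^2\le CR^{-1/2}$ and $\|\Pi(u_31_{|v|>A})\|^2\le\int_{|v|>A}G$.

As $u_3$ is constant on orbits, $\|u_31_{|v|\le A}\|^2$ is at most the largest fraction of time that an orbit in its support spends in $\{|v|\le A\}$. Rescale time by $\sqrt\beta$ and fix a small $\delta>0$. There are three kinds of orbits.

(1) For orbits inside the harmonic region, the fraction is at most $A/\sqrt R$.

(2) For orbits with $|H/\beta-\max V|<\delta$, the period is at least $c\log(1/\delta)$. Near the maximum, $v$ is a hyperbolic sine or cosine with amplitude at least $\sqrt{2/R}$. So the time per period with $|v|\le A$ is at most $C(A,R)$.

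(3) For all other orbits, the fraction is $O_\delta(A/\sqrt\beta)$.

Now let $\beta\to\infty$, $\delta\to0$, $R\to\infty$ and $A\to\infty$, in this order. ∎

Taking $N$ independent particles in this field, we see that for $d=1$ and each $N$ the right hand side of (4.1) cannot be multiplied by a constant less than 1.

## 6 Almost Free Streaming Case: A Square Root Law

For a potential of amplitude $\epsilon$, (4.1) shows a loss of order at least $\epsilon^2$. For one particle the true loss is much larger.

**Theorem 6.1** Let $N=1$, $d\ge1$, and $\Phi=\epsilon V$ with $V$ not constant. There are $c,C>0$, depending only on $d$ and $V$, such that for every $0<\nu<2\sqrt{2\pi}$ and $0<\epsilon<\epsilon_0(V,\nu)$,

$$
c\sqrt\epsilon\le1-\frac\gamma\nu\le\frac{C\sqrt\epsilon}{(1-\nu/\lambda_c)^2}.
$$

The square root is the width of a resonance of the pendulum, familiar in plasma physics as the fraction of trapped particles. We shall build an almost conserved quantity concentrated in such a resonance.

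*Proof* We begin with the upper bound. By Theorems 3.2 and 4.1 there is a unit mode $u$ with $\operatorname{Re}\zeta=\gamma<\nu$. Put $f=\Pi u$ and $z=\nu-\zeta$. Then $(z-\mathcal L)u=\nu f$, and (2.2) gives $\|f\|^2=1-\gamma/\nu$. We apply (2.4) with $h=\nu f$, which does not depend on $v$. Writing $m_k$ as a Laplace integral, we have

$$
\left|\int m_kG\,dv\right|\le\int_0^\infty e^{-2\pi^2|k|^2t^2}dt\le\frac1{\lambda_c}.
$$

Therefore $(1-\nu/\lambda_c)^2\sum_{k\ne0}|\hat f_k|^2\le C\sqrt\epsilon$. Since $\mu(f)=0$, we also have $\|f\|^2\le\|f-\hat f_0\|^2\le C\sum_{k\ne0}|\hat f_k|^2$. The upper bound follows.

For the lower bound, choose $k\ne0$ with $\hat V_k\ne0$. Let $e=k/|k|$ and write $v=se+v_\perp$ with $v_\perp\perp e$. Let $\bar V$ be the part of the Fourier series of $V$ with frequencies in $\mathbb Re$. It is not constant, and its gradient is parallel to $e$. Put

$$
u_0=\exp\left(-\frac{s^2}{2\epsilon}-\bar V(q)\right),\qquad\rho=e\cdot\nabla(V-\bar V),
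$$

so that $\mathcal Lu_0=s\rho u_0$. To cancel this term, we introduce for $\delta>0$ the corrector

$$
\psi(q,v_\perp)=\sum_{l\in\mathbb Z^d\setminus\mathbb Re}\frac{\hat\rho_l\,e^{2\pi il\cdot q}}{\delta+2\pi il\cdot v_\perp},
$$

which is zero if $d=1$. It is bounded together with its first derivatives, and $\rho-v_\perp\cdot\nabla_q\psi=\delta\psi$. For every $l$ in the sum, $l\cdot v_\perp\ne0$ almost everywhere. By dominated convergence, the norm $\eta(\delta)$ of $\delta\psi$ in $L^2(G\,dq\,dv)$ tends to zero as $\delta\to0$.

Let $u=(1-s\psi)u_0$. Direct differentiation gives

$$
\mathcal Lu=\big(s\,\delta\psi+O_\delta(s^2+\epsilon)\big)u_0 .
$$

Since $s\psi u_0$ is odd in $s$, we have $\Pi u=(\epsilon/(1+\epsilon))^{1/2}e^{-\bar V}$. Now subtract from $u$ its mean. For $\epsilon$ small, depending on $\delta$,

$$
\|u\|^2\le C_1\epsilon^{1/2},\qquad\|\Pi u\|^2\ge c_1\epsilon,\qquad\|\mathcal Lu\|^2\le C_1\eta(\delta)^2\epsilon^{3/2}+C_\delta\epsilon^{5/2},
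$$

where $c_1,C_1>0$ depend only on $d$ and $V$. With $\zeta=\nu-z$, condition (4.3) reads

$$
z\|u\|^2+z^{-1}\|\mathcal Lu\|^2\le\nu\|\Pi u\|^2 .
$$

It holds for $z=c_1\nu\sqrt\epsilon/(2C_1)$ if first $\delta$ and then $\epsilon$ are chosen small. Lemmas 4.3 and 2.3 give $\gamma\le\nu-z$. ∎

## 7 Counting the Slow Modes: One Particle on the Circle

In this section $d=N=1$ and all critical points of $\Phi$ are nondegenerate. Off the critical energy levels, the orbit through $(q,v)$ is periodic, and we denote its period by $T(q,v)$. For an orbit that winds around the circle, this is the crossing time of [16]. We use the standard bounds

$$
c(1+|H|)^{-1/2}\le T\le C\big(1+\log_+(1/\Delta)\big), \tag{7.1}
$$

where $\Delta$ is the distance from $H$ to the set of critical values of $\Phi$.

**Theorem 7.1** (Weyl Law) For every $\nu>0$, the real slow rates $\zeta_1\le\zeta_2\le\cdots$, repeated according to multiplicity, satisfy

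$$
\lim_{j\to\infty}j\left(1-\frac{\zeta_j}\nu\right)=\Lambda:=\sqrt{\frac2\pi}\int_0^1\frac{dq}{T(q,0)}.
$$

We shall compare $1-\zeta_j/\nu$ with the eigenvalues of $\Pi\mathcal P_0\Pi$, where $\mathcal P_0$ is the time average over each orbit. This average is an Abel transform, so we begin with a lemma on such transforms. On a bounded interval $I=(\alpha,\alpha')$, let

$$
\mathcal Ih(E)=\frac1{\sqrt\pi}\int_\alpha^E\frac{h(y)\,dy}{\sqrt{E-y}}.
$$

Its singular values on $L^2(I)$ satisfy $js_j^2\to|I|/\pi$ [5]. Only the following weighted form of this fact is needed.

**Lemma 7.2** Let $a$ and $b$ be real and continuous on $I$, with $a$ bounded and $|b|\le C\operatorname{dist}(\cdot,\partial I)^{-1/4}$. Then $js_j(a\mathcal Ib)^2\to\pi^{-1}\int_Ia^2b^2$.

*Proof* Let $\mathcal N(\delta,X)$ be the number of $j$ with $s_j(X)^2>\delta$, and put $[X]=\limsup_{\delta\to0}\delta\mathcal N(\delta,X)$. We must find the limit of $\delta\mathcal N(\delta,a\mathcal Ib)$. Ky Fan's inequality states that

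$$
\mathcal N\Big(\delta,\sum X_m\Big)\le\sum\mathcal N(\theta_m^2\delta,X_m)\qquad\text{if }\theta_m>0,\ \sum\theta_m\le1 .
$$

It follows that such limits pass from $X_m$ to $X$ whenever $[X-X_m]\to0$. In particular they are unchanged by Hilbert–Schmidt perturbations.

If $I'\subset I$ is an interval of length $\ell$, then $1_{I\setminus I'}\mathcal I1_{I'}$ has squared Hilbert–Schmidt norm at most $C\ell\log(2|I|/\ell)$. So for step functions $a$ and $b$ only the diagonal blocks count, and the assertion follows from the unweighted one. By uniform approximation it also holds when $b$ is cut off to a compact subinterval.

It remains to show that the ends contribute little. Let $I_m$ be the set of points at distance between $2^{-m-1}$ and $2^{-m}$ from one endpoint. Splitting $\mathcal I1_{I_m}$ into its diagonal block and the Hilbert–Schmidt remainder, we obtain by scaling

$$
\mathcal N(\delta,a\mathcal Ib1_{I_m})\le Cm2^{-m/2}/\delta\qquad\forall\delta>0 .
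$$

Ky Fan's inequality with $\theta_m=m^{-2}$ gives

$$
\Big[\sum_{m\ge m_0}a\mathcal Ib1_{I_m}\Big]\le C\sum_{m\ge m_0}m^52^{-m/2},
$$

which tends to zero as $m_0\to\infty$. ∎

**Lemma 7.3** (Eigenvalues of the Averaged Collision Operator) The eigenvalues $b_1\ge b_2\ge\cdots$ of $\Pi\mathcal P_0\Pi$ on $\Pi L_0^2$ satisfy $jb_j\to\Lambda$.

*Proof* Including the constants only shifts the index by one, so we consider the singular values of $\mathcal P_0$ acting on all functions $f(q)$. The periodic orbits form finitely many families parametrized by the energy $E$, and $dq\,dv=dE\,dt$. Hence

$$
\|\mathcal P_0f\|^2=\sum_{\text{families}}\int\frac{e^{-E}}{\mathcal Z\,T(E)}\left|\oint f\,dt\right|^2dE .
$$

Identify $f$ with $(2\pi)^{1/4}\mathcal Z^{-1/2}e^{-\Phi/2}f\in L^2(dq)$, which has the same norm. Then $\mathcal P_0$ becomes an integral operator into a direct sum of spaces $L^2(dE)$. For a family of trapped orbits, its kernel is

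$$
\left(\frac2\pi\right)^{1/4}\frac{e^{-(E-\Phi(q))/2}}{\sqrt{T(E)\,(E-\Phi(q))}} \tag{7.2}
$$

for $q$ between the turning points $q_\pm(E)$, and zero elsewhere. For each of the two winding families, the kernel is half of (7.2) on the whole circle.

Let $c(q)$ be the least critical value above $\Phi(q)$. By (7.1), the part of the kernel with $E>c(q)$ has squared Hilbert–Schmidt norm at most

$$
C\int_0^1\big(1+|\log(c(q)-\Phi(q))|\big)\,dq<\infty .
$$

It may thus be discarded.

What remains is an orthogonal sum over the intervals $I$ between consecutive critical values and over the trapped families with energies in $I$. Each summand acts on functions supported on the two arcs $q_\pm(I)$, and all these arcs partition the circle up to finitely many points. After the unitary change of variable $y=\Phi(q)$ on each arc, the summand takes the form

$$
(h_+,h_-)\mapsto a\,\mathcal I(b_+h_++b_-h_-),\qquad a^2=\frac{\sqrt{2\pi}\,e^{-E}}{T(E)},\qquad b_\pm^2=e^y|q_\pm'(y)| .
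$$

Multiplying by the adjoint shows that it has the same singular values as $a\mathcal Ib$, where $b^2=b_+^2+b_-^2$. The hypotheses of Lemma 7.2 hold by (7.1) and the nondegeneracy of the critical points. The contribution of the summand is therefore

$$
\frac1\pi\int_Ia^2b^2=\sqrt{\frac2\pi}\int_{q_+(I)\cup q_-(I)}\frac{dq}{T(q,0)} .
$$

Counting functions of orthogonal summands add, and the lemma follows. ∎

*Proof of Theorem 7.1* For $z>0$, time reversal gives

$$
K(\nu-z)=\frac\nu zB(z),\qquad B(z):=\Pi\,z^2(z^2-\mathcal L^2)^{-1}\Pi .
$$

Set $B(0)=\Pi\mathcal P_0\Pi$. On an orbit of period $T$, the nonzero eigenvalues of $-\mathcal L^2$ are at least $(2\pi/T)^2$. So for $0\le z'\le z$ and $f=f(q)$,

$$
0\le\langle f,(B(z)-B(z'))f\rangle\le\frac{z^2-z'^2}{4\pi^2}\int T^2|f|^2d\mu\le C_2(z^2-z'^2)\|f\|^2 .
$$

In the last step we used $\sup_q\int T(q,v)^2G\,dv<\infty$, which follows from (7.1). By the min-max principle, the eigenvalues $b_j(z)$ of $B(z)$ on $\Pi L_0^2$ satisfy

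$$
0\le b_j(z)-b_j(z')\le C_2(z^2-z'^2),\qquad b_j(0)=b_j. \tag{7.3}
$$

By Lemma 4.2, the real slow rates $\nu-z$, with multiplicity, correspond to the pairs $(j,z)$ with $0<z\le\nu$ and $z=\nu b_j(z)$. Let $z_0=\min\{\nu,1/(4C_2\nu)\}$. By the same lemma, only finitely many pairs have $z\ge z_0$.

On $[0,z_0]$ the function $z-\nu b_j(z)$ starts at $-\nu b_j<0$, and by (7.3) it increases with slope at least $1/2$. It therefore has at most one zero. For large $j$ it has exactly one, $z_j\le2\nu b_j$, and (7.3) gives

$$
z_j=\nu b_j+O(b_j^2).
$$

Lemma 7.3 shows that $jz_j\to\nu\Lambda$. Finitely many additional rates do not affect this limit. ∎

## 8 Concluding Remarks

A collision acts only on the kinetic energy, while the thermostat has to equilibrate the total energy. The factor $C_V^0/C_V$ in (4.1) is the share of the energy fluctuations on which the collisions act directly. If $\operatorname{Var}_\mu\Phi$ is of order $N$, a fixed fraction of the free streaming exponent is lost, however large the system. If $C_V/N\to\infty$, as may happen at a phase transition, the number of collisions per particle in one relaxation time $1/\gamma$ diverges for every choice of $\nu$.

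Lemma 4.3 also limits what can be gained by increasing $\nu$. Let $m$ be the spectral gap of the Smoluchowski operator $\Delta-\nabla\Phi\cdot\nabla$. The corresponding eigenfunction has $Su=0$ and $\|\mathcal Lu\|^2=m\|u\|^2$. Hence $\gamma\le\frac12(\lambda-\sqrt{\lambda^2-4m})$ for all $\lambda\ge2\sqrt m$.

Our results concern the exponent, and they do not control the prefactor in an upper bound for $D(t)$. Theorems 6.1 and 7.1 are proved for one particle. By independence, the first extends to an ideal gas in an external field, with $\nu/N$ in place of $\nu$. For a weak pair interaction we do not know whether the loss of order $\epsilon^2$ given by (4.1) is the true one, nor whether the number of slow modes is finite.
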